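# Tight Bounds for Lipschitz Function Approximation by Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing turns every bounded function into a Lipschitz one. Levine et al. (2020) showed that it also restricts curvature, and concluded that it cannot approximate all Lipschitz functions. We ask whether a different noise can, and at what cost. We allow any randomized encoding of the input that is fixed before the data are seen. We require that every 1-Lipschitz score with values in $[1/4,3/4]$, on any $n$ points of $\mathbb R^d$, can be fitted to within $\varepsilon$. For every $d\ge2$, the smallest Lipschitz bound that such a scheme can guarantee is

$$\Theta\Big(\sqrt{\min\{d,\ln n\}}\;\ln(1/\varepsilon)\Big)$$

throughout the range $\exp(-n^{1/4})\le\varepsilon\le1/32$, with absolute constants. Exact fitting costs $n^{\Theta(1)}$, even in the plane. An explicit scale mixture of Gaussians attains the optimum, whereas a single Gaussian pays polynomially in $1/\varepsilon$. The lower bound passes the $O(\ln n)$ ceiling of non-embeddability theorems for transportation costs on $n$ points. It rests on an inequality between the local thickness of a set and its perimeter.

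## 1 Introduction

A robustness certificate is a radius within which no perturbation of an input changes a classifier's decision. One source of certificates is a Lipschitz bound. If we classify by comparing an $L$-Lipschitz score $g$ with $1/2$, the decision at $x$ is constant within distance $|g(x)-1/2|/L$. It therefore matters how many scores a model can express while its Lipschitz constant is kept under control. Anil et al. (2019) gave Lipschitz-constrained networks that approximate every Lipschitz function, so for these networks nothing is lost in principle.

Randomized smoothing obtains its Lipschitz bound by averaging. For any $f:\mathbb R^d\to[0,1]$ and a standard Gaussian $Z$, the function $p(x)=\mathbb E f(x+\sigma Z)$ is Lipschitz, and so is $\Phi^{-1}(p)$, where $\Phi$ is the normal CDF (Cohen et al., 2019; Salman et al., 2019). Levine et al. (2020) found the tight certificate given both $p(x)$ and $\nabla p(x)$, as did Mohapatra et al. (2020). Levine et al. also observed what this means for expressivity. The gradient helps because smoothed functions obey a curvature constraint, and that constraint stops them from approximating general Lipschitz functions.

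Is this the fault of the Gaussian? On the line it is: one-sided exponential noise represents every Lipschitz score exactly, at a constant-factor cost. *We show that in every dimension $d\ge2$, all smoothing schemes have hidden constraints, and we determine their cost up to an absolute constant.* Put $D=\min\{d,\ln n\}$. To fit all 1-Lipschitz scores on $n$ points to accuracy $\varepsilon$, a scheme must give up a factor $\sqrt D\ln(1/\varepsilon)$ in its Lipschitz bound (Section 3). A mixture of Gaussians at geometrically decreasing scales gives up no more (Section 4). For example, when $d\ge\ln n$ and $\varepsilon=n^{-1/4}$, the optimal loss is of order $\ln^{3/2}n$, while the best single Gaussian loses $n^{1/4}\sqrt{\ln n}$.

Earlier limitations of smoothing concern $\ell_p$ certificates for $p>2$ (Blum et al., 2020; Yang et al., 2020), or the accuracy lost to a given noise (Gao et al., 2020). Ours holds for the Euclidean norm and for all noises, including input-dependent ones.

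The closest mathematical work is on embedding transportation costs into $L_1$, because a scheme that fits all Lipschitz functions gives such an embedding by duality. Naor and Schechtman (2007) showed that the plane requires unbounded distortion, and Khot and Naor (2006) treated the hypercube. Gartland and Ostrovskii (2026) and Gartland et al. (2026) proved the sharp bound $\Omega(k\ln N)$ for the grid $\{1,\dots,N\}^k$ with the $\ell_1$ metric. Passing to the Euclidean norm costs $\sqrt k$, so their theorem gives our lower bound when $n=\infty$ and $\varepsilon$ is small compared with $1/d$.

For finite $n$, the grid must satisfy $N^k\le n$ and $N=O(1/\varepsilon)$. That route therefore gives at most order

$$\min\Big\{\sqrt{\ln n\,\ln(1/\varepsilon)},\ \ln n\Big\}.$$

No other point set can pass $\ln n$, since the transportation cost over any $n$ points embeds with distortion $O(\ln n)$ (Charikar, 2002; Fakcharoenphol et al., 2004). Our bound grows to a power of $n$. It uses the fact that one scheme must serve all datasets, so the $n$ test points can be placed afresh at every scale.

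## 2 Preliminaries, Assumptions and Notation

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|_1$ for the total variation norm of a signed measure. The letters $c,C$ denote positive absolute constants. Throughout, $3\le n\le\infty$ and $D=\min\{d,\ln n\}$.

A *smoothing scheme* is a family $\mu=(\mu_x)_{x\in\mathbb R^d}$ of probability measures on a measurable space $\Omega$. This covers additive noise, input-dependent noise, random masks, random projections and dithered quantization. A *base classifier* is any measurable $f:\Omega\to[0,1]$, and its smoothed version is $p_f(x)=\int f\,d\mu_x$. The Lipschitz bound that the scheme guarantees is

$$L(\mu)=\sup_f\operatorname{Lip}(p_f)=\sup_{x\ne y}\frac{\|\mu_x-\mu_y\|_1}{2|x-y|}.$$

For Gaussian noise, $L(\mu)=1/(\sqrt{2\pi}\,\sigma)$.

**Definition 1.** A *target* on $X\subset\mathbb R^d$ is a 1-Lipschitz function $g:X\to[1/4,3/4]$. A scheme is *$(n,\varepsilon)$-universal* if, for every $X$ with at most $n$ points and every target $g$ on $X$, some base classifier satisfies $|p_f-g|\le\varepsilon$ on $X$. For $n=\infty$, all sets $X$ are allowed. The *price of universality* $L^*(d,n,\varepsilon)$ is the infimum of $L(\mu)$ over such schemes.

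The scheme may depend on $d$, $n$ and $\varepsilon$, but not on $X$ or $g$. The base classifier may depend on everything. The derivative of $\Phi^{-1}$ on $[1/4,3/4]$ lies between $2.5$ and $3.2$, so measuring scores on the probit scale changes only constants.

The price has a direct meaning for certificates. The target certifies a radius equal to its margin, while the fitted function certifies its margin divided by $L(\mu)$. No certificate based on the value alone can guarantee more than twice this ratio. Indeed, if $G$ maximizes $\mu_x(G)-\mu_y(G)$, then $f=\frac12+\frac12(\mathbf 1_G-\mu_y(G))$ has margin zero at $y$ and margin $\|\mu_x-\mu_y\|_1/4$ at $x$.

## 3 The Price of Universality

**Theorem 1.** *For all $d\ge2$, $3\le n\le\infty$ and $0\le\varepsilon\le1/32$,*

$$c\sqrt D\,\min\{\ln(1/\varepsilon),\,n^{1/4}\}\ \le\ L^*(d,n,\varepsilon)\ \le\ C\min\{\sqrt D\ln(1/\varepsilon),\,n^2\}.$$

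*In particular, $L^*(d,n,\varepsilon)=\Theta(\sqrt D\ln(1/\varepsilon))$ whenever $\ln(1/\varepsilon)\le n^{1/4}$.*

Thus every scheme with bound $L\ge1$ fails to interpolate some target on only $O(L^4)$ points of a plane. The curvature constraint of Levine et al. is the case in which three points are enough.

Proofs are deferred to Appendix A.

### 3.1 Why every scale must be paid for

Restrict the scheme to a subspace of dimension $k$ comparable to $D$. For each output $\omega$, view the likelihood of $\omega$ as a function of the input, and slice this function into level sets. The Lipschitz bound limits their total perimeter to $O(\sqrt k\,L)$ per unit volume.

We test the scheme on a random cloud of $n/2$ pairs of oppositely labeled points, with spacing about $s$. We call these pairs dipoles. A target can differ by $s$ between the two labels, so the level sets must be correspondingly unbalanced between them. A set much thinner than $s$ rarely contains a point of the cloud. In a set much thicker than $s$, the labels cancel. Each part of a level set is therefore useful at about one scale, and there are $\ln(1/\varepsilon)$ scales to serve.

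Random signed tests, combined with level sets and isoperimetry, are the method of Gartland et al. (2026). Their tests fill the whole domain, so the number of points grows as the scale shrinks. Ours are local, and they require a local estimate. We define the thickness $r(y)$ of a set $A$, or of its complement, at each point $y$, and prove that

$$\int_{\mathbb R^k}\frac{dy}{r(y)}\le\frac4k\operatorname{Per}(A).$$

The factor $1/k$, set against the perimeter budget $\sqrt k\,L$, produces $\sqrt D$ in Theorem 1. A flat boundary escapes this count, because it is slightly useful at every scale. This is the source of the cap $n^{1/4}$.

### 3.2 Exact fitting

Both a polynomial cap and the assumption $d\ge2$ are necessary.

**Theorem 2.** *On the line, adding exponential noise of mean $1/4$ is $(\infty,0)$-universal, with $L(\mu)=4$. In every dimension, $L^*(d,n,0)\le15n^2$.*

The second statement uses one random projection. Its factor $n^2$ is familiar from sliced embeddings (Carrière et al., 2017; Dym et al., 2025).

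## 4 Multiscale Gaussian Smoothing

For $0<\varepsilon\le1/32$, let $J=\lceil\log_2(1/\varepsilon)\rceil$ and

$$\sigma_j=\frac{2^{-j}}{14\sqrt D}\quad(0\le j\le J),\qquad \pi_j=2^{-j-1}\quad(1\le j\le J),\qquad \pi_0=1-\sum_{j=1}^J\pi_j.$$

*Multiscale Gaussian smoothing* draws level $j$ with probability $\pi_j$ and outputs $(j,\,x+\sigma_jZ)$. Fine levels are chosen rarely, so every level contributes about equally to the Lipschitz bound.

**Theorem 3.** *Multiscale Gaussian smoothing is $(n,\varepsilon)$-universal, and $L(\mu)\le3\sqrt D\,(J+2)$. If $d\ge64\ln(n/\varepsilon)$, both statements remain true when $j$ is withheld from the base classifier.*

In high dimension, then, an ordinary isotropic additive noise is optimal among all schemes. For the dimension and training set size of CIFAR-10, the condition holds for every $\varepsilon\ge10^{-16}$.

The proof assigns to each level the difference between two consecutive blurs of the target. Related decompositions underlie embeddings of transportation costs (Indyk and Thaper, 2003; Andoni et al., 2008; Leeb and Coifman, 2016) and randomized multilevel estimators (Rhee and Glynn, 2015).

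The mixing weights are essentially forced.

**Theorem 4.** *Let $e^{-D/4}\le\varepsilon\le1/32$. Consider a scheme that draws $\sigma>0$ from a fixed law and outputs $(\sigma,\,x+\sigma Z)$. If it is $(n,\varepsilon)$-universal, then*

$$\Pr\big(\sigma<20s/\sqrt D\big)\ge s/8\qquad\text{for all }s\in[16\varepsilon,1/2].$$

*In this range of $\varepsilon$, the best universal scheme with a single noise level has $L(\mu)=\Theta(\sqrt D/\varepsilon)$. For every $\varepsilon\in[0,1/32]$, a single level that is $(3,\varepsilon)$-universal must satisfy $\sigma^2\le2\varepsilon$.*

The last statement is a quantitative form of the observation of Levine et al.

## 5 Conclusion

The curvature constraint of Gaussian smoothing can be weakened greatly by changing the noise, but in two or more dimensions some constraint always remains. Its unavoidable cost is $\sqrt D\ln(1/\varepsilon)$, and a Gaussian scale mixture pays no more.

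These are worst-case results about representation. We have not optimized the constants or run experiments, and we make no claim about trained networks. Theorem 1 leaves a gap once $\ln(1/\varepsilon)$ exceeds $n^{1/4}$. We do not know exactly where the logarithmic law stops.

## References

- L. Ambrosio, V. Caselles, S. Masnou, J.-M. Morel. Connected components of sets of finite perimeter and applications to image processing. *J. Eur. Math. Soc.*, 2001.
- L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.
- A. Andoni, P. Indyk, R. Krauthgamer. Earth mover distance over high-dimensional spaces. *SODA*, 2008.
- C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.
- E. Barozzi, E. Gonzalez, I. Tamanini. The mean curvature of a set of finite perimeter. *Proc. Amer. Math. Soc.*, 1987.
- A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. arXiv:2002.03517, 2020.
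- M. Carrière, M. Cuturi, S. Oudot. Sliced Wasserstein kernel for persistence diagrams. *ICML*, 2017.
- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.
- J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.
- Y. Gao, H. Rosenberg, K. Fawaz, S. Jha, J. Hsu. Analyzing accuracy loss in randomized smoothing defenses. arXiv:2003.01595, 2020.
- C. Gartland, M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.
- C. Gartland, M. Ostrovskii, Y. Rabani, R. Young. $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434, 2026.
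- P. Indyk, N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.
- S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- W. Leeb, R. Coifman. Hölder–Lipschitz norms and their duals on spaces with semigroups, with applications to earth mover's distance. *J. Fourier Anal. Appl.*, 2016.
- A. Levine, A. Kumar, T. Goldstein, S. Feizi. Tight second-order certificates for randomized smoothing. arXiv:2010.10549, 2020.
- F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge, 2012.
- J. Mohapatra, C.-Y. Ko, T.-W. Weng, P.-Y. Chen, S. Liu, L. Daniel. Higher-order certification for randomized smoothing. *NeurIPS*, 2020.
- A. Naor, G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.*, 2007.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
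- H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.
- G. Yang et al. Randomized smoothing of all shapes and sizes. arXiv:2002.08118, 2020.

## A Proofs

Let $v_k$ be the volume of the unit ball in $\mathbb R^k$. We use the following facts about a set $F$ of finite perimeter and about functions of bounded variation. The first five are in Ambrosio et al. (2000) and Maggi (2012). The sixth is in Ambrosio et al. (2001).

- **(G1)** If $|F|<\infty$, then $\operatorname{Per}(F)\ge k\,v_k^{1/k}|F|^{1-1/k}$.
- **(G2)** $|F\,\triangle\,(F+z)|\le|z|\operatorname{Per}(F)$.
- **(G3)** A sequence of sets with bounded perimeters has a subsequence converging in $L^1_{\rm loc}$. Perimeter is lower semicontinuous under this convergence.
- **(G4)** Let $B=B(y,r)$ and $w(r)=|F\cap B|$. For almost every $r$, $\operatorname{Per}(F\cap B)+\operatorname{Per}(F\setminus B)=\operatorname{Per}(F)+2w'(r)$.
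- **(G5)** Let $u\ge0$ be integrable. Its variation in a unit direction $\theta$ satisfies $V_\theta(u)\le\liminf_{t\downarrow0}t^{-1}\int|u(x+t\theta)-u(x)|\,dx$. Its total variation satisfies $V(u)=\int_0^\infty\operatorname{Per}\{u>t\}\,dt$. For $\theta$ uniform on the sphere, $\mathbb E V_\theta(u)=\mathbb E|\theta_1|\,V(u)\ge\sqrt{2/(\pi k)}\,V(u)$.
- **(G6)** If $F\subset\mathbb R^2$ is bounded, then $\mathbf 1_F=\sum_i\pm\mathbf 1_{F_i}$ almost everywhere. Here the $F_i$ are the interiors of countably many rectifiable Jordan curves whose lengths sum to $\operatorname{Per}(F)$.

### A.1 From smoothing schemes to sets

Call an exchangeable pair $(Y,Y')$ of random vectors in $\mathbb R^k$ *$m$-sparse* if $Y$ has a density bounded by $1/(4mv_k)$ and $\Pr(|Y-Y'|<1)\le1/4$. For independent $Y,Y'$, the first condition implies the second. From $m$ independent copies of the pair, form the *dipole cloud*

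$$\nu_{x,s}=\frac1m\sum_{i=1}^m\big(\delta_{x+sY_i}-\delta_{x+sY_i'}\big).$$

For a finitely supported signed measure $\nu$, write $\mu_\nu=\int\mu_y\,d\nu(y)$.

**Lemma 1.** *Let $\mu$ be $(2m,\varepsilon)$-universal on $\mathbb R^k$, and let the pair be $m$-sparse. For all $x$ and all $s>0$ with $8\varepsilon\le s\le1/2$, we have $\mathbb E\|\mu_{\nu_{x,s}}\|_1\ge s/2$.*

*Proof.* Write $\nu=\nu_{x,s}$ and consider the target

$$g(y)=\tfrac14+\min\Big\{s,\ \min_j|y-x-sY_j'|\Big\}.$$

For each $i$, a union bound gives $\Pr(\min_j|Y_i-Y_j'|<1)\le\frac14+\frac{m-1}{4m}\le\frac12$. Hence $\mathbb E\int g\,d\nu\ge s/2$.

For each realization of the cloud, choose $f$ that fits $g$ on its $2m$ points. The measure $\mu_\nu$ has total mass zero, so

$$\int g\,d\nu\le\int f\,d\mu_\nu+2\varepsilon\le\tfrac12\|\mu_\nu\|_1+2\varepsilon.$$

Thus $\mathbb E\|\mu_\nu\|_1\ge s-4\varepsilon\ge s/2$. ∎

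For a measurable set $A$, let $b_s(x)$ be the probability that $A$ contains exactly one of $x+sY$ and $x+sY'$. Then $\nu_{x,s}(A)$ is an average of $m$ independent centered variables. Each has first absolute moment and variance equal to $b_s(x)$. Therefore

$$\mathbb E|\nu_{x,s}(A)|\le\psi(b_s(x)),\qquad\text{where }\psi(b)=\min\{b,\sqrt{b/m}\}.\tag{1}$$

For $0<\Lambda<\infty$, put $s_0=\frac12e^{-\Lambda}$ and

$$\mathcal F(A)=\int_{s_0}^{1/2}\int_{\mathbb R^k}\psi(b_s(x))\,dx\,\frac{ds}{s^2}.$$

**Lemma 2.** *In the setting of Lemma 1, let $\Lambda\le\ln\frac1{16\varepsilon}$. Suppose that $\mathcal F(A)\le\alpha\operatorname{Per}(A)$ for every bounded set $A$ of finite perimeter. Then $L(\mu)\ge\Lambda/(6\alpha\sqrt k)$.*

*Proof.* Assume that $L=L(\mu)$ is finite. Let $\mu_*=\sum_{i\ge1}2^{-i}\mu_{x_i}$ for a dense sequence $(x_i)$. By continuity in total variation, every $\mu_x$ has a density $q(\omega,x)$ with respect to $\mu_*$. We can take $q$ jointly measurable: the densities at the dyadic roundings of $x$ have summable $L^1$ errors, so their upper limit is a version of the density at $x$.

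Let $Q=[-H,H]^k$ and $u_\omega=q(\omega,\cdot)\mathbf 1_Q$. For a unit vector $\theta$ and $t>0$,

$$\iint|u_\omega(x+t\theta)-u_\omega(x)|\,dx\,d\mu_*\le2Lt|Q|+|Q\,\triangle\,(Q-t\theta)|\le t\big(2L+\sqrt k/H\big)|Q|.$$

Fatou's lemma and (G5) give

$$\int V(u_\omega)\,d\mu_*\le\sqrt{\pi k/2}\,\big(2L+\sqrt k/H\big)|Q|.$$

For any cloud $\nu$ we have $|\int u_\omega\,d\nu|\le\int_0^\infty|\nu\{u_\omega>t\}|\,dt$, and the level sets lie in $Q$. Apply (1), the hypothesis and (G5):

$$\int_{s_0}^{1/2}\!\int_{\mathbb R^k}\mathbb E\int\Big|\int u_\omega\,d\nu_{x,s}\Big|\,d\mu_*\,dx\,\frac{ds}{s^2}\le\alpha\sqrt{\pi k/2}\,\big(2L+\sqrt k/H\big)|Q|.$$

When the cloud lies in $Q$, the integral over $\omega$ equals $\|\mu_{\nu_{x,s}}\|_1$, a quantity that is always at most $2$. For $x$ uniform in $Q$, the probability that the cloud leaves $Q$ tends to zero as $H\to\infty$, uniformly in $s\le1/2$. Divide by $|Q|$ and let $H\to\infty$. Since $s_0\ge8\varepsilon$, Lemma 1 gives $\Lambda/2\le2\alpha L\sqrt{\pi k/2}$. ∎

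### A.2 Thickness and perimeter

Let $A\subset\mathbb R^k$, with $k\ge2$, be bounded and of finite perimeter. For $S\in\{A,A^c\}$ and $y\in S$, define

$$r(y)=\inf\big\{r>0:\ |S\cap B(y,r)|<v_k(r/4)^k\big\}\in[0,\infty].$$

**Lemma 3.** $\displaystyle\int_{\mathbb R^k}\frac{dy}{r(y)}\le\frac4k\operatorname{Per}(A)$.

*Proof.* We use the type of minimization that defines variational mean curvature (Barozzi et al., 1987), together with the usual density estimate for minimizers. Fix $S\in\{A,A^c\}$. For $\lambda>0$, let

$$\varphi(\lambda)=\min_{F\subset S}\big\{\operatorname{Per}(F)+\lambda|S\setminus F|\big\}.$$

A minimizer $F_\lambda$ exists by (G3) and Fatou's lemma. The function $\varphi$ is concave, and taking $F=S$ shows that $0\le\varphi\le\operatorname{Per}(A)$. The number $|S\setminus F_\lambda|$ is a supergradient of $\varphi$ at $\lambda$, so it equals $\varphi'(\lambda)$ almost everywhere. Hence

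$$\int_0^\infty|S\setminus F_\lambda|\,d\lambda\le\operatorname{Per}(A).\tag{2}$$

Let $y\in F_\lambda$ be a density point. Put $B=B(y,r)$ and $w(r)=|F_\lambda\cap B|>0$. Comparison with $F_\lambda\setminus B$ gives $\operatorname{Per}(F_\lambda)\le\operatorname{Per}(F_\lambda\setminus B)+\lambda w$. By (G1), (G4) and $w\le v_kr^k$, for almost every $r$,

$$k\,v_k^{1/k}w^{1-1/k}\le\operatorname{Per}(F_\lambda\cap B)\le2w'+\lambda w\le2w'+\lambda r\,v_k^{1/k}w^{1-1/k}.$$

For $r\le k/(2\lambda)$ this gives $(w^{1/k})'\ge v_k^{1/k}/4$, and so $w(r)\ge v_k(r/4)^k$. Since $F_\lambda\subset S$, we conclude that $r(y)\ge k/(2\lambda)$.

Thus $\{y\in S:k/(2r(y))>\lambda\}$ lies in $S\setminus F_\lambda$ up to a null set. Integrating over $\lambda$ and using (2) gives $\int_S\frac{k}{2r(y)}\,dy\le\operatorname{Per}(A)$. Add the bounds for the two choices of $S$. ∎

### A.3 Dipole clouds in high dimension

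**Lemma 4.** *Let $k\ge8$, $m\ge e^{22k}$ and $\Lambda\le m^{1/4}$. There is an $m$-sparse pair in $\mathbb R^k$ such that $\mathcal F(A)\le(1602/k)\operatorname{Per}(A)$ for every bounded $A$ of finite perimeter.*

*Proof.* Let $R=e(4m)^{1/k}$. Take $Y,Y'$ independent, each with density

$$\kappa(z)=\frac{(k/R)^k}{k!\,v_k}\,e^{-k|z|/R}.$$

Then $\mathbb E|Y|=R$. Since $(k/e)^k\le k!\le k^k$, we have $1/(v_kR^k)\le\kappa(0)\le1/(4mv_k)$. In particular, the pair is $m$-sparse.

Fix $s$ and put $\rho=Rs$. Let $\kappa_s$ be the density of $sY$, and let $p_S=\kappa_s*\mathbf 1_S$. Then

$$b_s=2p_Ap_{A^c}\ge\min\{p_A,p_{A^c}\}.$$

Write $\psi(b)=b\,\chi(b)$, where $\chi(b)=\min\{1,(mb)^{-1/2}\}$ is nonincreasing. Then $\chi(b_s)\le\chi(p_A)+\chi(p_{A^c})$. Expanding the factor $p_S$ as an integral over $S$ gives

$$\int\psi(b_s)\,dx\le2\sum_{S\in\{A,A^c\}}\int_SI_s(y)\,dy,\qquad I_s(y)=\int\kappa_s(x-y)\,\chi(p_S(x))\,p_{S^c}(x)\,dx.\tag{3}$$

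The form of $\kappa$ implies

$$p_S(x)\ge e^{-k|x-y|/\rho}p_S(y),\qquad \kappa_s(z)\,e^{k|z|/(2\rho)}=2^k\kappa_{2s}(z).$$

For $y\in S$, let $r=\min\{r(y),\rho\}$, which is positive almost everywhere by Lemma 3. We have $|S\cap B(y,r)|\ge v_k(r/4)^k$, and $\kappa_s\ge e^{-k}/(v_k\rho^k)$ on $B(0,\rho)$. Hence $p_S(y)\ge(r/(4e\rho))^k$. Combining these facts,

$$\kappa_s(x-y)\,\chi(p_S(x))\le m^{-1/2}(16e\rho/r)^{k/2}\,\kappa_{2s}(x-y).\tag{4}$$

*Points with $r(y)<\rho$.* As $R^k=4me^k$, the coefficient in (4) equals $2(16e^2s/r(y))^{k/2}$. For $k\ge8$, this is at most $(150s/r(y))^{k/2}$. Since $p_{S^c}\le1$ and $\chi\le1$,

$$I_s(y)\le\min\big\{1,\ (150s/r(y))^{k/2}\big\}.$$

The integral of the right side against $ds/s^2$ over $(0,\infty)$ is

$$\frac{150}{r(y)}\Big(1+\frac1{k/2-1}\Big)\le\frac{200}{r(y)}.$$

By (3) and Lemma 3, these points contribute at most $(1600/k)\operatorname{Per}(A)$ to $\mathcal F(A)$.

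*Points with $r(y)\ge\rho$.* The coefficient in (4) is now at most $7^km^{-1/2}$. By (G2),

$$\int_S\int\kappa_{2s}(x-y)\,p_{S^c}(x)\,dx\,dy=\mathbb E\big|\{y\in S:\ y+2sY+sY'\notin S\}\big|\le3Rs\operatorname{Per}(A).$$

By (3), these points contribute at most $12\cdot7^km^{-1/2}R\Lambda\operatorname{Per}(A)$. We have $R\le4m^{1/8}$, $\Lambda\le m^{1/4}$ and $m^{1/8}\ge14^k$. The coefficient of $\operatorname{Per}(A)$ is therefore at most $48\cdot2^{-k}\le2/k$. ∎

### A.4 Dipole clouds in the plane

The integral over scales in the last proof diverges when $k=2$. We gain the missing cancellation from short antithetic pairs, as in the dipole sampling of Levine et al. (2020). The reduction to Jordan curves follows Gartland and Ostrovskii (2026).

**Lemma 5.** *Let $m\ge1$ and $\Lambda\le m^{1/4}$. There is an $m$-sparse pair in $\mathbb R^2$ such that $\mathcal F(A)\le54\operatorname{Per}(A)$ for every bounded $A$ of finite perimeter.*

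*Proof.* Let $W$ be uniform on the disc of radius $2\sqrt m$, and let $U$ be independent and uniform on the unit circle. The pair $Y=W+U$, $Y'=W-U$ is $m$-sparse.

In the decomposition (G6) of $A$, a pair split by $A$ is almost surely split by one of the pieces. The function $\psi$ is increasing and countably subadditive. So it suffices to prove $\mathcal F(A)\le54\ell$ when $A$ is the interior of a Jordan curve of length $\ell$.

For such a set, (G1) and (G2) give

$$\int b_s\,dx=\mathbb E\,|A\,\triangle\,(A+2sU)|\le\min\{2s\ell,\ \ell^2\}.$$

Also, $b_s(x)=0$ unless $x$ is within $\rho=4\sqrt m\,s$ of the curve. The curve is covered by at most $\ell/\rho+1$ discs of radius $\rho$, so this neighborhood has area at most $4\pi\rho(\ell+\rho)$. By Cauchy–Schwarz,

$$\int\sqrt{b_s/m}\,dx\le\sqrt{8\pi s\ell\rho(\ell+\rho)/m}\le11\,s\ell\,m^{-1/4}+21\,s\sqrt{s\ell}.$$

Use this bound for $s\le\ell$, and the bound $\ell^2$ for $s>\ell$. Integration against $ds/s^2$ gives

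$$\mathcal F(A)\le11\ell\Lambda m^{-1/4}+42\ell+\ell\le54\ell.\qquad∎$$

### A.5 Proof of Theorem 1

The upper bounds are Theorems 2 and 3, proved below. For the lower bound, monotonicity in $n$ lets us assume $n<\infty$. Set

$$m=\lfloor n/2\rfloor,\qquad k=\min\Big\{d,\Big\lfloor\frac{\ln m}{22}\Big\rfloor\Big\},\qquad\Lambda=\min\Big\{\ln\frac1{16\varepsilon},\ m^{1/4}\Big\}.$$

Since $\varepsilon\le1/32$, we have $\Lambda\ge\frac15\min\{\ln(1/\varepsilon),n^{1/4}\}$. Restricting a scheme to a subspace preserves universality and does not increase $L(\mu)$.

If $k\ge8$, then $k\ge D/30$. Lemmas 2 and 4, applied on a $k$-dimensional subspace, give $L(\mu)\ge c\sqrt k\,\Lambda$.

If $k<8$, then $D$ is bounded by an absolute constant. Lemmas 2 and 5, applied on a plane, give $L(\mu)\ge c\Lambda$.

In both cases $L(\mu)\ge c\sqrt D\,\Lambda$. ∎

### A.6 Proof of Theorem 2

Let $\xi$ be exponential with mean $a$, and let $h:\mathbb R\to\mathbb R$ be bounded and Lipschitz. Then

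$$\mathbb E\big[(h-ah')(t+\xi)\big]=-\int_0^\infty\frac{d}{du}\big(e^{-u/a}h(t+u)\big)\,du=h(t).\tag{5}$$

The laws of $t+\xi$ and $t'+\xi$ are at total variation distance $1-e^{-|t-t'|/a}$, so this noise has Lipschitz bound $1/a$. On the line, extend the target to a target $g$ on $\mathbb R$. Take $a=1/4$ and $f=g-g'/4\in[0,1]$. This proves the first statement.

In $\mathbb R^d$, take $a=1/6$ and output $(Z,\,t_x+\xi)$, where $t_x=3n^2\langle Z,x\rangle$. Then $L(\mu)\le18n^2\,\mathbb E|Z_1|\le15n^2$.

Given $X$ and $g$, let $G$ be the event that $|t_x-t_{x'}|\ge\frac32|x-x'|$ for all $x,x'\in X$. Each pair fails with probability at most $1/(\sqrt{2\pi}\,n^2)$, so $\Pr(G)\ge3/4$. On $G$, the map $t_x\mapsto(g(x)-\frac12)/\Pr(G)$ is 1-Lipschitz and bounded by $1/3$. Extend it to $\mathbb R$ by

$$h_Z(t)=\min\Big\{\frac13,\ \min_{x\in X}\Big[\frac{g(x)-1/2}{\Pr(G)}+|t-t_x|\Big]\Big\}.$$

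Using right derivatives, define $f(Z,t)=\frac12+\mathbf 1_G\,\big(h_Z(t)-h_Z'(t)/6\big)$. This function is measurable and takes values in $[0,1]$. By (5), $p_f=g$ on $X$. ∎

### A.7 Proof of Theorem 3

The Lipschitz bound is

$$L(\mu)\le\sum_{j=0}^J\frac{\pi_j}{\sqrt{2\pi}\,\sigma_j}\le\frac{14\sqrt D}{\sqrt{2\pi}}\Big(1+\frac J2\Big)\le3\sqrt D\,(J+2).$$

Let $g$ be a target on a set $X$ with at least two points. Define the seminorm

$$\|z\|_X=\sup_{x\ne x'\in X}\frac{\langle z,x-x'\rangle}{|x-x'|}.$$

It satisfies $\|z\|_X\le|z|$, with equality on differences of points of $X$. For finite $n$, $\|Z\|_X$ is a maximum of at most $n^2$ standard Gaussians. Hence $\mathbb E\|Z\|_X\le\min\{\sqrt d,\,2\sqrt{\ln n}\}\le2\sqrt D$.

The function

$$h(y)=\min\Big\{\tfrac14,\ \inf_{x\in X}\big[g(x)-\tfrac12+\|y-x\|_X\big]\Big\}$$

equals $g-\frac12$ on $X$, satisfies $|h|\le1/4$, and is 1-Lipschitz for $\|\cdot\|_X$. Writing $P_\tau h(y)=\mathbb E\,h(y+\tau Z)$, we obtain

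$$|h-P_\tau h|\le2\tau\sqrt D\quad\text{on all of }\mathbb R^d.\tag{6}$$

Define

$$f(0,y)=\frac12+\frac{h(y)}{\pi_0},\qquad f(j,y)=\frac12+\frac{h(y)-P_{\sqrt3\sigma_j}h(y)}{\pi_j}\quad(j\ge1).$$

The first expression lies in $[0,1]$ because $\pi_0\ge1/2$. By (6), the second differs from $1/2$ by at most $4\sqrt3/14<1/2$. Since $\sigma_j^2+3\sigma_j^2=\sigma_{j-1}^2$, the smoothed function telescopes:

$$p_f=\tfrac12+P_{\sigma_0}h+\sum_{j=1}^J\big(P_{\sigma_j}h-P_{\sigma_{j-1}}h\big)=\tfrac12+P_{\sigma_J}h.$$

By (6) again, $|p_f-g|\le\varepsilon/7$ on $X$.

Now let $d\ge64\ln(n/\varepsilon)$ and withhold $j$. This cannot increase $L(\mu)$. For $x\in X$ and $y=x+\sigma_jZ$, projecting orthogonally to $x'-x$ for each other $x'\in X$ gives

$$\sigma_j^2\big(|Z|^2-\|Z\|_X^2\big)\le\operatorname{dist}(y,X)^2\le\sigma_j^2|Z|^2.$$

Standard chi-squared and Gaussian tail bounds show that $3d/4\le|Z|^2<2d$ and $\|Z\|_X^2\le d/4$, except with probability

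$$e^{-d/64}+e^{-d/8}+n^2e^{-d/8}\le\varepsilon/2.$$

When these inequalities hold, $\operatorname{dist}(y,X)^2$ lies in $[\sigma_j^2d/2,\ 2\sigma_j^2d)$. These intervals are disjoint for different $j$. The base classifier can therefore read off $j$ and apply $f(j,\cdot)$, returning $1/2$ if no interval applies. Its total error on $X$ is at most $\varepsilon/7+\varepsilon/2<\varepsilon$. ∎

### A.8 Proof of Theorem 4

The assumptions imply $D\ge13$. Let $k=\lceil D/2\rceil$ and $m=\lfloor e^D/2\rfloor$, so that $k\le d$, $2m\le n$ and $m\ge e^D/4$. In a $k$-dimensional subspace, take $Y,Y'$ independent with law $\mathcal N(0,R^2I)$, where

$$R=\sqrt{e/k}\,(4m)^{1/k}\le20/\sqrt D.$$

This pair is $m$-sparse, because $v_k\le(2\pi e/k)^{k/2}$.

Let $\gamma_\tau$ be the density of $\mathcal N(0,\tau^2I_k)$. A Gaussian integral gives

$$\mathbb E\,\gamma_1(y-Z)^2=(2\pi\sqrt3)^{-k}e^{-|y|^2/3},$$

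and the square root of this function integrates to $3^{k/4}$. At each point, $\nu_{0,s}*\gamma_{Rs}$ is an average of $m$ independent centered terms. Bound its mean absolute value by its standard deviation, and rescale by $Rs$:

$$\mathbb E\|\nu_{0,s}*\gamma_{Rs}\|_1\le\sqrt{2/m}\;3^{k/4}\le4e^{-D/4}\le4\varepsilon.$$

Further convolution cannot increase this norm, so the same bound holds at every noise level $\sigma\ge Rs$. Noise orthogonal to the subspace does not affect the norm. At levels $\sigma<Rs$, the norm is at most $2$. Lemma 1 now gives

$$s/2\le2\Pr(\sigma<Rs)+4\varepsilon,$$

which proves the first claim for $s\in[16\varepsilon,1/2]$.

For a single level, the choice $s=16\varepsilon$ forces $\sigma<320\varepsilon/\sqrt D$. Conversely, (6) shows that $f=\frac12+h$ fits the target whenever $\sigma\le\varepsilon/(2\sqrt D)$. The best single level therefore has $L(\mu)=\Theta(\sqrt D/\varepsilon)$.

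Finally, every second directional derivative of a Gaussian-smoothed function is at most $\mathbb E(Z_1^2-1)_+/\sigma^2\le1/(2\sigma^2)$. For $\varepsilon>0$, put $t=4\varepsilon$ and take the target $g(0)=\frac14$, $g(\pm te_1)=\frac14+t$. A fit has second difference at least $2t-4\varepsilon=4\varepsilon$ and at most $t^2/(2\sigma^2)$. Hence $\sigma^2\le2\varepsilon$. The case $\varepsilon=0$ follows by letting $\varepsilon$ decrease to zero. ∎
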